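# A short proof of strong convergence of the generalized extragradient method for systems of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ceng, Wong and Latif introduced an iteration that seeks, in a real Hilbert space, a fixed point of a strict pseudocontraction which also solves two systems of variational inequalities with inverse strongly monotone mappings. They asserted strong convergence when a common solution exists and the parameters satisfy certain control conditions. We give a short, self-contained proof of their theorem, consisting of one inequality and one weak compactness argument. It needs no auxiliary lemma on sequences and no preliminary proof of asymptotic regularity. With their other hypotheses retained, the proof allows any contraction constant below 1 and dispenses with two of the control conditions. A further paragraph removes the boundedness of the domain.

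**Mathematics Subject Classification:** Primary 49J40; Secondary 47H09; 47J25.

**Keywords:** systems of variational inequalities, extragradient method, strict pseudocontractions, averaged mappings, strong convergence

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\mathrm{Fix}(U)$ is the fixed point set of a mapping $U$. The classical variational inequality for $A:C\to H$ asks for $x^*\in C$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$. Extending a problem of Verma [1], Ceng, Wang and Yao [2] studied a coupled version, which asks for $(x^*,y^*)\in C\times C$ with

$$\begin{cases}\langle\lambda_1A_1y^*+x^*-y^*,\,x-x^*\rangle\ge0,&\forall x\in C,\\ \langle\lambda_2A_2x^*+y^*-x^*,\,x-y^*\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.1}$$

We consider it together with a second system, for $(x^*,\bar y^*)\in C\times C$:

$$\begin{cases}\langle\mu_1B_1\bar y^*+x^*-\bar y^*,\,x-x^*\rangle\ge0,&\forall x\in C,\\ \langle\mu_2B_2x^*+\bar y^*-x^*,\,x-\bar y^*\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.2}$$

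Here $A_i,B_i:C\to H$ and $\lambda_i,\mu_i>0$.

As observed in [2], these are fixed point problems. The metric projection onto a nonempty closed convex set $K$ is characterized by

$$u=P_Kx\iff u\in K\ \text{ and }\ \langle x-u,\,q-u\rangle\le0\quad\forall q\in K.\tag{1.3}$$

Hence (1.1) says that $x^*=P_C(y^*-\lambda_1A_1y^*)$ and $y^*=P_C(x^*-\lambda_2A_2x^*)$, and similarly for (1.2). Define self-mappings of $C$ by

$$G=P_C(I-\lambda_1A_1)P_C(I-\lambda_2A_2),\qquad F=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2).$$

Then $x^*$ is the first component of a solution of (1.1) exactly when $x^*\in\Gamma:=\mathrm{Fix}(G)$, and of (1.2) exactly when $x^*\in\Gamma_0:=\mathrm{Fix}(F)$.

We work under the following assumptions; the terms are defined in Section 2.

**(H)** For $i=1,2$, the mappings $A_i$ and $B_i$ are inverse strongly monotone with constants $\widehat\alpha_i$ and $\widehat\beta_i$, and $\lambda_i\in(0,2\widehat\alpha_i)$, $\mu_i\in(0,2\widehat\beta_i)$. The mapping $S:C\to C$ is a $k$-strict pseudocontraction and $Q:C\to C$ is a $\rho$-contraction, where $k,\rho\in[0,1)$. The set $\Omega:=\mathrm{Fix}(S)\cap\Gamma\cap\Gamma_0$ is nonempty.

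For one system and a nonexpansive $S$, the article [2] used a variant of Korpelevich's extragradient method [3]. Yao, Liou and Kang [4] treated a strict pseudocontraction $S$, with a viscosity term in the sense of Moudafi [5]. Ceng, Wong and Latif [6] added the second system. Their scheme starts from any $x_0\in C$ and reads

$$\begin{cases}z_n=Fx_n,\\ y_n=\alpha_nQx_n+(1-\alpha_n)Gz_n,\\ x_{n+1}=\beta_nx_n+\gamma_nGz_n+\delta_nSy_n,\qquad n\ge0.\end{cases}\tag{1.4}$$

**Theorem 1.1** ([6, Theorem 3.1]). *Assume* (H), *with $C$ bounded and $\rho<\frac12$. Let $\{\alpha_n\},\{\beta_n\},\{\gamma_n\},\{\delta_n\}\subset[0,1]$ satisfy*

(i) *$\beta_n+\gamma_n+\delta_n=1$ and $(\gamma_n+\delta_n)k\le\gamma_n<(1-2\rho)\delta_n$ for all $n$;*

(ii) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(iii) *$0<\liminf\beta_n\le\limsup\beta_n<1$ and $\liminf\delta_n>0$;*

(iv) *$\dfrac{\gamma_{n+1}}{1-\beta_{n+1}}-\dfrac{\gamma_n}{1-\beta_n}\to0$.*

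*Then $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ in* (1.4) *converge strongly to the point $x^*=P_\Omega Qx^*$. With $y^*=P_C(x^*-\lambda_2A_2x^*)$ and $\bar y^*=P_C(x^*-\mu_2B_2x^*)$, the pair $(x^*,y^*)$ solves* (1.1) *and the pair $(x^*,\bar y^*)$ solves* (1.2).

The only earlier argument for Theorem 1.1 that we know of is the one in [6]. It first obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [7]. It then proves four limits for the mappings $A_i,B_i$ and four more for the projections, and concludes with a lemma on recursive inequalities [8].

Shorter arguments exist for related results. The note [9] gives one for the theorem of [2]. Aoyama [10] simplifies a result on two mappings by reducing it to general theorems on Halpern's iteration; see [11] for viscosity theorems of that kind. In those theorems the anchor term is added after a quasinonexpansive mapping has been applied. In (1.4) it passes through $S$, which may increase distances, so they do not apply as they stand.

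We prove Theorem 1.1 directly. The proof differs from the earlier ones in the following respects.

(a) The two systems enter only through the fact that $GF$ is an averaged mapping. This replaces the eight separate limits.

(b) The iteration is estimated just once, in Lemma 3.1. The effect of passing the anchor through $S$ is written exactly as a multiple of $\alpha_n\delta_n$, so no error terms have to be absorbed.

(c) No convergence theorem or lemma on sequences is quoted. Beyond inner product identities, we use only (1.3), Banach's contraction principle, and basic facts about weak convergence.

(d) The proof does not use (iv), the bound $\gamma_n<(1-2\rho)\delta_n$, or $\rho<\frac12$ (Theorem 3.1), and it extends to unbounded $C$ (Theorem 3.2). It also covers admissible parameters for which the last step in [6] fails (Remark 3.1).

Several ingredients are known. Lemmas 2.1 and 2.2 are standard, and are proved here for completeness. Lemma 3.1 is a two-point version of the computation showing that $(1-t)I+tS$ is nonexpansive for $0\le t\le1-k$; see [12] and [4, Lemma 3.1]. The idea of examining only those indices at which the distance to the solution fails to decrease comes from Maingé [13] and from the lemmas of Saejung and Yotkaew [14] and He and Yang [15]. We use it with a fixed threshold, which makes those lemmas unnecessary. A related threshold argument appears in [16, Lemma 3.1].

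## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. For $a,b\in H$ and $t\in[0,1]$,

$$\|(1-t)a+tb\|^2=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2.\tag{2.1}$$

A *$\rho$-contraction* is a mapping with Lipschitz constant $\rho<1$. A mapping $A$ is *inverse strongly monotone* with constant $\alpha>0$ if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on its domain.

Let $U:D\to H$, where $D\subset H$, and put $R=I-U$. For a real number $\kappa<1$, we call $U$ *$\kappa$-strict* if

$$\|Ux-Uy\|^2\le\|x-y\|^2+\kappa\|Rx-Ry\|^2,\qquad\forall x,y\in D.\tag{2.2}$$

Expanding $Ux-Uy=(x-y)-(Rx-Ry)$ shows that this is equivalent to

$$\langle Rx-Ry,x-y\rangle\ge\frac{1-\kappa}{2}\|Rx-Ry\|^2,\qquad\forall x,y\in D.\tag{2.3}$$

Such a mapping is called a *$\kappa$-strict pseudocontraction* if $\kappa\ge0$, and *averaged* if $\kappa<0$. Averaged mappings are nonexpansive.

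**Lemma 2.1** (cf. [17, Proposition 2.1]). *Let $U:C\to C$ be $\kappa$-strict for some $\kappa<1$.*

(a) *$\mathrm{Fix}(U)$ is closed and convex.*

(b) *If $u_n\in C$, $u_n\rightharpoonup q$ and $u_n-Uu_n\to0$, then $q\in\mathrm{Fix}(U)$.*

*Proof.* (a) A point $q\in C$ is fixed if and only if $\langle Rx,x-q\rangle\ge\frac{1-\kappa}2\|Rx\|^2$ for all $x\in C$. Necessity is (2.3), and sufficiency follows by taking $x=q$. Each of these inequalities defines a closed convex set of points $q$.

(b) Since $C$ is weakly closed, $q\in C$. Put $x=u_n$ and $y=q$ in (2.3). The left side tends to $0$ and the right side to $\frac{1-\kappa}2\|Rq\|^2$, so $Rq=0$. □

**Lemma 2.2** (cf. [18, Chapter 4]). *Metric projections are averaged. Under* (H), *so are $F$, $G$ and $T:=GF$, and $\mathrm{Fix}(T)=\Gamma\cap\Gamma_0$.*

*Proof.* For $U=P_K$, adding two instances of (1.3) gives $\langle Rx-Ry,Ux-Uy\rangle\ge0$, which is (2.3) with $\kappa=-1$. For $U=I-\lambda_iA_i$, (2.3) holds with $\kappa=1-2\widehat\alpha_i/\lambda_i<0$, and likewise for $I-\mu_iB_i$.

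Two averaged mappings $U,V$ are both $(-c)$-strict for some $c>0$. If $VU$ is defined, add (2.2) for $U$ at $x,y$ to (2.2) for $V$ at $Ux,Uy$. Since $I-VU=(I-U)+(I-V)U$ and $\|a\|^2+\|b\|^2\ge\frac12\|a+b\|^2$, the sum shows that $VU$ is $(-c/2)$-strict. Thus $F$, $G$ and $T$ are averaged.

Clearly $\Gamma\cap\Gamma_0\subset\mathrm{Fix}(T)$. Conversely, let $Tq=q$ and take $p\in\Omega$. For some $c>0$,

$$\|q-p\|^2=\|GFq-Gp\|^2\le\|Fq-p\|^2\le\|q-p\|^2-c\|q-Fq\|^2.$$

Hence $Fq=q$, and then $Gq=Tq=q$. □

Under (H), it follows that $\Omega=\mathrm{Fix}(S)\cap\mathrm{Fix}(T)$ is closed and convex. The contraction $P_\Omega Q:C\to C$ therefore has a unique fixed point $x^*$, and (1.3) gives

$$\langle Qx^*-x^*,\,q-x^*\rangle\le0,\qquad\forall q\in\Omega.\tag{2.4}$$

## 3. Strong convergence theorems

In this section (H) holds, $c>0$ is chosen so that $T=GF$ is $(-c)$-strict, and $\{\alpha_n\},\{\beta_n\},\{\gamma_n\},\{\delta_n\}\subset[0,1]$. The control conditions we need are:

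(C1) $\beta_n+\gamma_n+\delta_n=1$ and $(\gamma_n+\delta_n)k\le\gamma_n$ for all $n$;

(C2) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(C3) $\liminf\beta_n>0$ and $\liminf\delta_n>0$.

Put $v_n=Tx_n$ and $a_n=\|x_n-x^*\|^2$. Then (1.4) becomes

$$y_n=v_n+\alpha_n(Qx_n-v_n),\qquad x_{n+1}=\beta_nx_n+\gamma_nv_n+\delta_nSy_n.$$

**Lemma 3.1.** *Assume* (H) *and* (C1). *Whenever $\delta_n>0$,*

$$a_{n+1}+c\,\delta_n\|v_n-x_n\|^2+\beta_n\|x_{n+1}-x_n\|^2\le a_n+\alpha_n\delta_nh_n,\tag{3.1}$$

*where*

$$h_n=\big\langle Qx_n-v_n,\ (y_n+v_n-2x^*)+k(y_n+v_n-2Sy_n)\big\rangle.$$

*Proof.* We omit the index $n$. Put $t=\delta/(1-\beta)$ and $w=(1-t)v+tSy$. Then $x_{n+1}=\beta x+(1-\beta)w$, and $k\le1-t$ by (C1). By (2.1), and (2.2) for $S$,

$$\begin{aligned}\|w-x^*\|^2&=(1-t)\|v-x^*\|^2+t\|Sy-x^*\|^2-t(1-t)\|v-Sy\|^2\\ &\le\|v-x^*\|^2+t\big(\|y-x^*\|^2-\|v-x^*\|^2\big)+tk\big(\|y-Sy\|^2-\|v-Sy\|^2\big)\\ &=\|v-x^*\|^2+t\alpha h.\end{aligned}$$

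The last line factors the two differences of squares, using $y-v=\alpha(Qx-v)$. By (2.2) for $T$, we have $\|v-x^*\|^2\le a_n-c\|v-x\|^2$. So (2.1) gives

$$\begin{aligned}a_{n+1}&=\beta a_n+(1-\beta)\|w-x^*\|^2-\beta(1-\beta)\|w-x\|^2\\ &\le a_n+\alpha\delta h-c(1-\beta)\|v-x\|^2-\beta(1-\beta)\|w-x\|^2.\end{aligned}$$

Since $\delta\le1-\beta\le1$ and $x_{n+1}-x=(1-\beta)(w-x)$, this implies (3.1). □

The hypotheses of Theorem 1.1 include (C1)–(C3), so the next result contains it.

**Theorem 3.1.** *Assume* (H) *and* (C1)–(C3), *and let $C$ be bounded. Then, for every $x_0\in C$, the sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ in* (1.4) *converge strongly to $x^*=P_\Omega Qx^*$. With $y^*=P_C(x^*-\lambda_2A_2x^*)$ and $\bar y^*=P_C(x^*-\mu_2B_2x^*)$, the pair $(x^*,y^*)$ solves* (1.1) *and the pair $(x^*,\bar y^*)$ solves* (1.2).

*Proof.* After discarding finitely many indices, we have $\beta_n,\delta_n\ge b$ for some $b>0$. Fix $\varepsilon>0$ and put $\eta=(1-\rho)\varepsilon$.

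**Step 1.** For all sufficiently large $n$,

$$a_{n+1}\le\max\{\varepsilon,\ a_n-\eta\,\alpha_n\delta_n\}.\tag{3.2}$$

Suppose that (3.2) fails on an infinite set $J$ of indices. All limits in this step are taken along $J$. For $n\in J$ we have $a_{n+1}>\varepsilon$ and, by (3.1),

$$cb\,\|v_n-x_n\|^2+b\,\|x_{n+1}-x_n\|^2<\alpha_n\delta_n(h_n+\eta).\tag{3.3}$$

In particular, $h_n>-\eta$ on $J$.

The points $x_n,v_n,Qx_n,y_n,Sy_n$ lie in the bounded set $C$, so $\{h_n\}$ is bounded. As $\alpha_n\to0$, (3.3) gives $v_n-x_n\to0$ and $x_{n+1}-x_n\to0$. The identities

$$y_n-v_n=\alpha_n(Qx_n-v_n),\qquad\delta_n(Sy_n-x_n)=(x_{n+1}-x_n)-\gamma_n(v_n-x_n)\tag{3.4}$$

then give $y_n-x_n\to0$ and $Sy_n-x_n\to0$. Replacing $v_n$, $y_n$ and $Sy_n$ by $x_n$ in the definition of $h_n$, and using that $Q$ is a $\rho$-contraction, we get

$$\begin{aligned}h_n&=2\langle Qx_n-x_n,\,x_n-x^*\rangle+o(1)\\ &\le2\langle Qx^*-x^*,\,x_n-x^*\rangle-2(1-\rho)a_n+o(1).\end{aligned}\tag{3.5}$$

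Shrinking $J$, we may assume that $x_n\rightharpoonup q$, and hence $y_n\rightharpoonup q$. Since $x_n-Tx_n\to0$ and $y_n-Sy_n\to0$, Lemma 2.1(b) gives $q\in\Omega$. By (2.4), the last inner product in (3.5) has a nonpositive limit. Also $\liminf a_n\ge\varepsilon$, because $a_{n+1}>\varepsilon$ and $x_{n+1}-x_n\to0$. Thus $\limsup h_n\le-2\eta$, which contradicts $h_n>-\eta$.

**Step 2.** The three sequences converge to $x^*$.

Let (3.2) hold for all $n\ge N$. If $a_{n+1}>\varepsilon$ for all such $n$, then $a_{n+1}\le a_n-\eta b\,\alpha_n$ for all such $n$. This is impossible, since $a_n\ge0$ and $\sum_n\alpha_n=\infty$. So $a_m\le\varepsilon$ for some $m>N$, and (3.2) gives $a_n\le\varepsilon$ for every $n\ge m$.

As $\varepsilon$ was arbitrary, $x_n\to x^*$. By continuity, $z_n=Fx_n\to x^*$ and $y_n=\alpha_nQx_n+(1-\alpha_n)Tx_n\to x^*$. Finally, $x^*\in\Gamma\cap\Gamma_0$, so the two pairs solve (1.1) and (1.2) by (1.3). □

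This completes the proof of Theorem 1.1. The same argument gives a little more.

**Theorem 3.2.** *Under* (H) *and* (C1)–(C3), *the conclusions of Theorem 3.1 hold for every nonempty closed convex set $C$, bounded or not.*

*Proof.* The boundedness of $C$ was used only after (3.3), to bound the five points $x_n,v_n,Qx_n,y_n,Sy_n$ for $n\in J$. Put $r_n=1+\|x_n-x^*\|$. The mappings $T$ and $Q$ are Lipschitz, and so is $S$, by (2.3) and the Cauchy–Schwarz inequality. Hence the five points lie within $O(r_n)$ of $x^*$, and it suffices to show that $\{r_n\}_{n\in J}$ is bounded.

We have $h_n=O(r_n^2)$. So, along $J$, (3.3) and (3.4) show that $v_n-x_n$, $x_{n+1}-x_n$, $y_n-x_n$ and $Sy_n-x_n$ have norm $o(r_n)$. Therefore (3.5) holds with $o(r_n^2)$ in place of $o(1)$, and

$$-\eta<h_n\le2\|Qx^*-x^*\|\,r_n-2(1-\rho)(r_n-1)^2+o(r_n^2).$$

If $r_n\to\infty$ along a subset of $J$, dividing by $r_n^2$ gives $0\le-2(1-\rho)$, a contradiction. □

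The case of a single system is the scheme of Yao, Liou and Kang [4].

**Corollary 3.1.** *Let $A_i,\lambda_i,S,Q$ be as in* (H), *let $\Omega_1:=\mathrm{Fix}(S)\cap\Gamma\ne\emptyset$, and assume* (C1)–(C3). *For $x_0\in C$, define*

$$y_n=\alpha_nQx_n+(1-\alpha_n)Gx_n,\qquad x_{n+1}=\beta_nx_n+\gamma_nGx_n+\delta_nSy_n.$$

*Then $\{x_n\}$ and $\{y_n\}$ converge strongly to the fixed point of $P_{\Omega_1}Q$.*

*Proof.* Take $B_1=B_2=0$ in Theorem 3.2. Then $F$ is the identity of $C$ and $\Gamma_0=C$. □

**Remark 3.1.** Step 5 of the proof in [6] uses the assertion

$$\liminf_{n\to\infty}\frac{(1-2\rho)\delta_n-\gamma_n}{1-\alpha_n\gamma_n}>0,$$

which does not follow from (i)–(iv). For example, take

$$k=\rho=0,\quad\alpha_n=\tfrac1{n+1},\quad\beta_n=\tfrac12,\quad\gamma_n=\tfrac14-2^{-n-3},\quad\delta_n=\tfrac14+2^{-n-3}.$$

Conditions (i)–(iv) hold, but the quotients above are summable. The divergence hypothesis of the recursion lemma used there is therefore not met. Theorem 3.1 shows that Theorem 1.1 is nevertheless true as stated.
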